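# Single-observable estimates of the minimal risk for arbitrary learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the two error probabilities in the Empirical Risk Principle (ERP) is controlled by a single risk function, whereas the usual bounds for the other require a finite dimension or entropy. We show that the second one also reduces to a single observable, with no entropy condition, once one admits the functions that the machine can interpolate on random points. The reduction is non-asymptotic and dimension-free, and the associated bias estimate is optimal up to a logarithmic factor. For every countable class of non-negative risk functions, we then determine the limit of the minimal empirical risk and the exact exponential rates of its two tails. This gives a necessary and sufficient condition for ERP, and turns Talagrand's characterization of Glivenko–Cantelli classes into an identity. The proofs rest on a container lemma for real-valued functions.

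## 1. Introduction

### 1.1. The two error probabilities and single observables

Let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu$, and let $L_n$ be the empirical distribution of the first $n$ of them. A learning machine is described by its class of risk functions $\mathcal H=\{Q_\theta;\ \theta\in\Theta\}$, for instance $|y-f(x,\theta)|^2$ in regression or $-\log f(z,\theta)$ in maximum likelihood. Its minimal risk and minimal empirical risk are
$$R_*=\inf_\theta\mu(Q_\theta),\qquad \hat R_n=\inf_\theta L_n(Q_\theta).$$
ERP asks that, for every $\varepsilon>0$, the two probabilities
$$p_+(n,\varepsilon)=\mathbb P(\hat R_n<R_*-\varepsilon),\qquad p_-(n,\varepsilon)=\mathbb P(\hat R_n>R_*+\varepsilon)$$
tend to zero.

Wu and Yang [18] emphasize an asymmetry between them. Since $\hat R_n\le L_n(Q_{\theta_0})$ for an optimal $\theta_0$, the probability $p_-$ is bounded by the tail of one empirical mean, however large the machine is. Their bound for $p_+$ uses chaining and requires finite entropy integrals in an Orlicz metric. This suggests the following question.

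> *Is $p_+$ also governed by a single observable, for every machine? And when ERP fails, what does $\hat R_n$ estimate?*

The observable cannot in general be one of the $Q_\theta$. Take the two-parameter machine $f(x,\theta)=c+\sin(\omega x)$ with the quadratic risk and $X$ uniform on $[0,1]$. By Kronecker's theorem, almost surely,
$$\hat R_n=\inf_c L_n(g_c),\qquad g_c(x,y)=\big((|y-c|-1)^+\big)^2 .$$
The $g_c$ are not risk functions of the machine, but the machine can match each of them on almost every finite sample.

In a general machine, the points on which the trained parameter overfits change with the sample, and no such identity holds at finite $n$. We prove that, in the limit and on the exponential scale, every machine nevertheless behaves like this one.

### 1.2. Talagrand's theorem and large deviations of empirical processes

The convergence of $\hat R_n$ to some constant follows from subadditivity, as in Steele [13], but this argument does not identify the constant. The theorem of Vapnik and Chervonenkis [16, Chapter 3] characterizes a stronger property than ERP, namely its validity for all the subclasses $\{\theta:\mu(Q_\theta)\ge c\}$. The closest result to ours is the following.

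**Theorem 1.1 (Talagrand [14]).** *A countable uniformly bounded class $\mathcal F$ fails to be Glivenko–Cantelli for $\mu$ if and only if there are numbers $a<b$ and a set $A$ with $\mu(A)>0$ having the following property. For every $k$, almost every $(z_1,\dots,z_k)\in A^k$ and every $J\subset\{1,\dots,k\}$, some $f\in\mathcal F$ satisfies $f(z_i)>b$ for $i\in J$ and $f(z_i)<a$ for $i\notin J$.*

Talagrand's proof already uses functions in place of the levels $a,b$. Optimal quantitative versions are known for classes of sets ([15], [16, Chapter 3]). For real-valued classes, the quantitative versions we know of are inequalities with a loss.

Concerning exponential rates, Wu [17] proved that, for a bounded class, $L_n$ satisfies the large deviation principle in $\ell^\infty(\mathcal H)$ exactly when $\mathcal H$ is totally bounded in $L^2(\mu)$ and obeys the uniform law of large numbers. So this route to the exponents of $p_\pm$ is available only for Glivenko–Cantelli classes.

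### 1.3. Some recent progress

Recent works give chaining bounds at the optimal scale [1], sharp Gaussian approximations of maxima [7], and the possible rates of empirical risk minimization under a fixed distribution [9]. They work with covering numbers, finite classes or Glivenko–Cantelli assumptions.

Our method comes instead from the container method in combinatorics [2, 11], which Blais and Seth [3] applied to sampling problems. The idea of selecting a few points as long as each of them moves a bounded potential is taken from Campos and Samotij [5]. Their hard-core container lemma is a close relative, for sets, of Lemmas 4.1 and 4.2 below. The new ingredient is the choice of an expected minimal empirical risk as the potential. A leave-one-out comparison then handles real-valued functions and preserves their means. The counting argument is that of sample compression [10].

### 1.4. Purposes of this work

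We have three aims, all without entropy conditions:

1. to bound $p_+$ non-asymptotically by the tail of a single observable, and to estimate the bias at the optimal rate up to a logarithmic factor (Theorems 2.2 and 2.4);
2. to compute the limit of $\hat R_n$ and the exact exponents of $p_+$ and $p_-$, and thereby to characterize ERP (Theorem 3.1 and Corollary 3.2);
3. to deduce exact formulas for the limit of the Rademacher averages and for the growth of the maximal likelihood integral (Corollaries 3.5 and 3.6).

### 1.5. Organization

Section 2 contains the non-asymptotic estimates, and Section 3 the exact asymptotic results with their applications. The main proofs are in Sections 4 and 5. The Appendix proves that the bias estimate is sharp.

**Notations.** We write $\mu(g)=\int g\,d\mu$ and $R^*=\sup_\theta\mu(Q_\theta)$. The relative entropy is $H(\nu|\mu)$. We use the conventions $\inf\emptyset=+\infty$ and $e^{-\infty}=0$.

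## 2. Non-asymptotic estimates without entropy

### 2.1. Framework

The following assumption is in force throughout.

**(H1)** *The $Z_i$ take values in a Polish space $S$. The set $\Theta$ is non-empty and at most countable, and each $Q_\theta:S\to[0,\infty)$ is measurable.*

Countability serves only for measurability. If $Q_\theta(z)$ is continuous in a Euclidean parameter, one passes to a countable dense set. Risk functions bounded from below become non-negative after adding a constant.

An *observable* is a measurable function $g:S\to[0,\infty]$.

**Definition 2.1 (defect and interpolation hull).** The *defect* of an observable $g$ on $k$ points is
$$D_k(g)=\mathbb E\inf_{\theta\in\Theta}\frac1k\sum_{i=1}^k\big(Q_\theta(Z_i)-g(Z_i)\big)^+ .$$
The *interpolation hull* of the machine and its minimal risk are
$$\overline{\mathcal H}=\{g:\ D_k(g)=0\text{ for all }k\ge1\},\qquad \overline R=\inf_{g\in\overline{\mathcal H}}\mu(g).$$

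Thus $g\in\overline{\mathcal H}$ means that, on almost every finite sample and for every $\alpha>0$, some $Q_\theta$ lies below $g+\alpha$ at all the sample points. The hull contains $\mathcal H$, so $\overline R\le R_*$. It depends on $\mu$ only through its null sets.

The defect $D_k(g)$ is non-decreasing in $k$, because a mean over $k+1$ points is the average of its leave-one-out means. From $Q_\theta\le g+(Q_\theta-g)^+$ we get
$$\mathbb E\hat R_k\le\mu(g)+D_k(g)\quad\text{for every observable }g,\tag{2.1}$$
$$\hat R_n\le L_n(g)\ \text{ a.s.}\quad\text{for every }g\in\overline{\mathcal H}.\tag{2.2}$$
Our results are converses of these two inequalities.

### 2.2. Reduction of $p_+$ to a single observable

**Theorem 2.2.** *Assume (H1) and $R^*<\infty$. For all integers $k\ge1$ and $1\le m\le n/2$, and all $r>0$,*
$$\mathbb P(\hat R_n<r)\le\Big(\frac{en}{m}\Big)^{3m}\ \sup_{g:\ D_k(g)\le kR^*/m}\ \mathbb P\Big(L_{n-m}(g)<\frac{n+m}{n-m}\,r\Big).\tag{2.3}$$

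The proof is given in Section 4.

**Remark 2.3.** For $r=R_*-\varepsilon$ the left side is $p_+(n,\varepsilon)$. The prefactor has the form of the Sauer–Shelah bound, but here $m$ is a free parameter, unrelated to any dimension. Increasing $m$ enlarges the prefactor and shrinks the set of observables.

### 2.3. Dimension-free estimate of the bias

For an integer $k\ge1$ and a real $K\ge1$, define the penalized minimal risk
$$R_{k,K}=\inf_g\{\mu(g)+K D_k(g)\}.$$
By (2.1), we have $\mathbb E\hat R_k\le R_{k,K}\le\overline R\le R_*$.

**Theorem 2.4.** *Assume (H1) and $Q_\theta\le1$ for all $\theta$. For every $n\ge Kk$,*
$$R_{k,K}-\mathbb E\hat R_n\le\beta:=23\sqrt{\frac{Kk}{n}}\ \log^{3/2}\frac{en}{Kk}.\tag{2.4}$$
*Consequently, for every $x>0$,*
$$p_+\Big(n,\ R_*-R_{k,K}+\beta+\sqrt{\frac{x}{2n}}\Big)\le e^{-x}.$$

Apart from the logarithm, the dependence on $k$, $K$ and $n$ cannot be improved.

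**Proposition 2.5.** *For all $k\ge2$ and $K\ge11$, there is a classification problem with the $0$–$1$ risk such that*
$$R_{k,K}-\mathbb E\hat R_n\ge\frac1{19}\sqrt{\frac{Kk}{n}}\qquad\text{for all }n\ge Kk .$$

**Remark 2.6.**

1. Let $\varepsilon,\eta\in(0,1)$, take $K=2/\eta$, and choose $g$ nearly optimal for $R_{k,K}$. If $n\ge Ck\eta^{-1}\varepsilon^{-2}\log^3(e/\varepsilon)$, with $C$ an absolute constant, then
$$\mu(g)\le\mathbb E\hat R_n+\varepsilon\qquad\text{and}\qquad D_k(g)\le\eta .$$
So there is one fixed function, of mean essentially at most the training error on $n$ points, which the machine fits up to $\eta$ on a sample of size proportional to $n$.
2. We do not know whether the logarithm in (2.4) can be removed.

## 3. The limit of the minimal empirical risk and the exact exponents

### 3.1. Main result

For $r\in\mathbb R$, set
$$I_g(r)=\sup_{\lambda>0}\{-\lambda r-\log\mu(e^{-\lambda g})\},\qquad I_+(r)=\inf_{g\in\overline{\mathcal H}}I_g(r),$$
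$$I_-(r)=\inf\Big\{H(\nu|\mu):\ \inf_{g\in\overline{\mathcal H}}\nu(g)>r\Big\}.$$
Cramér's theorem for closed half-lines, which requires no moment condition [6], states that
$$\lim_n\frac1n\log\mathbb P(L_n(g)\le r)=-I_g(r)\quad\text{for every }r.\tag{3.1}$$
If $g$ takes the value $+\infty$, one applies it conditionally on $\{g<\infty\}$.

**Theorem 3.1.** *Assume only (H1).*

1. **(Lower tail)** *For every $r$, the infimum defining $I_+(r)$ is attained, and*
$$\lim_n\frac1n\log\mathbb P(\hat R_n\le r)=-I_+(r).$$
2. **(Limit)** *The infimum defining $\overline R\in[0,\infty]$ is attained, and $\hat R_n\to\overline R$ almost surely.*
3. **(Upper tail)** *For every $r$ and $n$, we have $\mathbb P(\hat R_n>r)\le e^{-nI_-(r)}$. Moreover,*
$$\lim_n\frac1n\log\mathbb P(\hat R_n>r)=-I_-(r).$$
4. **(Laplace transform)** *For every $\lambda>0$,*
$$\lim_n\frac1n\log\mathbb E e^{-\lambda n\hat R_n}=\sup_{g\in\overline{\mathcal H}}\log\mu(e^{-\lambda g}).$$

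The proof is given in Section 5. Part (1) answers our first question: at each level $r$, one observable $g\in\overline{\mathcal H}$ makes (2.2) exact on the exponential scale. Part (2) answers the second. In part (3), keeping only the constraint $g=Q_{\theta_0}$ corresponds to the reduction used in [18].

### 3.2. A necessary and sufficient condition for ERP

**Corollary 3.2.** *Assume (H1) and $R_*<\infty$. Then ERP holds if and only if $\mu(g)\ge R_*$ for all $g\in\overline{\mathcal H}$. Whether or not ERP holds,*
$$\frac1n\log p_-(n,\varepsilon)\to-I_-(R_*+\varepsilon),\qquad \frac1n\log p_+(n,\varepsilon)\to-I_+(R_*-\varepsilon).$$
*The first limit holds for all $\varepsilon>0$, and the second for all but countably many.*

*Proof.* ERP means that $\hat R_n\to R_*$ in probability, which by part (2) means $\overline R=R_*$. The limit for $p_-$ is part (3). For $\varepsilon'>\varepsilon$,
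$$\mathbb P(\hat R_n\le R_*-\varepsilon')\le p_+(n,\varepsilon)\le\mathbb P(\hat R_n\le R_*-\varepsilon).$$
So part (1) gives the limit for $p_+$ at each continuity point of the monotone function $I_+$. ∎

**Conclusion:** *overfitting persists as $n\to\infty$ exactly when the machine can interpolate one fixed function whose mean is smaller than its minimal risk.*

### 3.3. The sharp variance in the exponent of $p_+$

The bounds for $p_+$ in [18] involve the largest variance over $\Theta$. On the exponential scale, the exact constant is the largest variance among the minimizers in the hull.

**Corollary 3.3.** *Assume (H1) and $Q_\theta\le1$. Let*
$$\bar\sigma^2=\sup\{\operatorname{Var}_\mu(g):\ g\in\overline{\mathcal H},\ \mu(g)=\overline R\}.$$
*Then $\varepsilon^{-2}I_+(\overline R-\varepsilon)\to1/(2\bar\sigma^2)\in(0,\infty]$ as $\varepsilon\downarrow0$.*

*Proof.* The hull is stable under $g\mapsto g\wedge1$, so we may restrict to $g\le1$. For a minimizer $g$ of positive variance, $I_g(\overline R-\varepsilon)\sim\varepsilon^2/(2\operatorname{Var}_\mu g)$. This gives the upper bound.

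Conversely, let $\varepsilon_j\downarrow0$ with $I_+(\overline R-\varepsilon_j)=O(\varepsilon_j^2)$, and let $g_j$ attain this infimum. Put $t_j=\mu(g_j)-\overline R+\varepsilon_j\ge\varepsilon_j$. Bernstein's inequality gives
$$I_+(\overline R-\varepsilon_j)\ge\frac{t_j^2}{2\operatorname{Var}_\mu g_j+t_j}\ge\frac{\varepsilon_j^2}{2\operatorname{Var}_\mu g_j+\varepsilon_j}.$$
In particular $t_j\to0$. Along a subsequence, the laws of the $g_j$ converge to a law $\kappa$ of mean $\overline R$. Lemma 5.1 below provides $g\in\overline{\mathcal H}$ stochastically smaller than $\kappa$. Since $\mu(g)\ge\overline R$, the law of $g$ is $\kappa$. Hence $\operatorname{Var}_\mu g_j\to\operatorname{Var}_\mu g\le\bar\sigma^2$, which gives the lower bound. ∎

**Remark 3.4.** The hull matters even when ERP holds. Let $\mu$ be uniform on $[0,1]$. Let $\mathcal H$ consist of the constant $1/4$ and of the functions $1-\mathbf 1_A$, where $A\subset[0,3/4]$ is a finite union of rational intervals of total length at most $1/2$. Then
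$$\hat R_n=\min\{1/4,\ L_n((3/4,1])\},$$
so ERP holds. The only minimizer in $\mathcal H$ has variance $0$, whereas $\bar\sigma^2=3/16$.

### 3.4. Classes with an integrable envelope

Part (2) of Theorem 3.1 extends to risk functions bounded below by an integrable function, since one can subtract that function. We give two applications of this device. We make no claim about the tail exponents in this generality.

Let $\mathcal F$ be a countable class with a finite envelope $F\in L^1(\mu)$. Say that a pair $u,v\in L^1(\mu)$ is *shattered* if, for every $k$, almost every $(z_1,\dots,z_k)$, every $J\subset\{1,\dots,k\}$ and every $\alpha>0$, some $f\in\mathcal F$ satisfies
$$f(z_i)\ge v(z_i)-\alpha\ \ (i\in J),\qquad f(z_i)\le u(z_i)+\alpha\ \ (i\notin J).$$

**Corollary 3.5 (exact form of Talagrand's theorem).** *Let $\xi_i$ be independent symmetric signs, independent of the sample. Almost surely,*
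$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_if(Z_i)=\frac12\max\{\mu(v-u):\ (u,v)\text{ shattered}\}.$$

*Proof.* For a shattered pair, the supremum is a.s. at least
$$\frac1n\sum_i\big(v(Z_i)\mathbf 1_{\xi_i=1}-u(Z_i)\mathbf 1_{\xi_i=-1}\big),$$
which tends to $\mu(v-u)/2$.

Conversely, apply Theorem 3.1(2) on $S\times\{\pm1\}$ to $Q_f(z,\xi)=F(z)-\xi f(z)$. Let $g$ be a minimizer in the hull; its mean is at most $\mu(F)$. Put $v=F-g(\cdot,1)$ and $u=g(\cdot,-1)-F$. Every sign pattern has positive probability, so $(u,v)$ is shattered. The limit equals $\mu(F)-\overline R=\mu(v-u)/2$. ∎

If a bounded class is not Glivenko–Cantelli, this limit is positive by symmetrization. Then $A=\{u<a,\ v>b\}$ has positive measure for some rationals $a<b$. This recovers the construction of $A$ in Theorem 1.1.

Next let $(f_\theta)$ be a countable family of positive probability densities for a $\sigma$-finite measure $dz$, with $F=\sup_\theta f_\theta$ integrable. Let $\mathcal D$ be the set of measurable $h\ge0$ with the following property: for every $k$, almost every $(z_1,\dots,z_k)$ and every $c<1$, some $\theta$ satisfies $f_\theta(z_i)\ge c\,h(z_i)$ for all $i$.

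**Corollary 3.6 (maximum likelihood).**
$$\lim_n\frac1n\log\int\sup_\theta\prod_{i=1}^nf_\theta(z_i)\,dz_1\cdots dz_n=\log\sup_{h\in\mathcal D}\int h\,dz .$$

*Proof.* Apply Theorem 3.1(4) with $\mu=F\,dz/\int F\,dz$, $Q_\theta=\log(F/f_\theta)$ and $\lambda=1$. Up to null sets, $g\mapsto Fe^{-g}$ maps $\overline{\mathcal H}$ onto $\mathcal D$. ∎

The logarithm of this integral is the minimax regret for the logarithmic loss [12]. It is therefore $o(n)$ if and only if no element of $\mathcal D$ has mass greater than one.

## 4. Proofs of the non-asymptotic estimates

### 4.1. A container lemma

Fix $k$ and assume $R^*<\infty$. For $\Gamma\subset\Theta$ and $i\le k$, put
$$\Sigma_i(\Gamma)=\inf_{\theta\in\Gamma}\sum_{j\le k,\ j\ne i}Q_\theta(Z_j),\qquad\Phi(\Gamma)=\mathbb E\,\Sigma_1(\Gamma).$$
If $\Gamma\ne\emptyset$, then $0\le\Phi(\Gamma)\le kR^*$. For such $\Gamma$, and for $z\in S$ and $t\in[0,\infty]$, let
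$$\Gamma(z,t)=\{\theta\in\Gamma:\ Q_\theta(z)\le t\},\qquad\Delta_\Gamma(z,t)=\Phi(\Gamma(z,t))-\Phi(\Gamma)\in[0,\infty].$$
So $\Delta_\Gamma(z,t)$ is the expected cost, on $k-1$ random points, of imposing the constraint $Q_\theta(z)\le t$.

Since $\Theta$ is countable, $\Delta_\Gamma$ is measurable. When $\Gamma$ is defined by finitely many such constraints, it is also jointly measurable in their locations.

**Lemma 4.1.** *For every non-empty $\Gamma\subset\Theta$ and every observable $g$,*
$$D_k(g)\le\int\Delta_\Gamma(z,g(z))\,\mu(dz).$$

*Proof.* Fix the sample and $\alpha>0$. Choose $\hat\theta\in\Gamma$ minimizing $\sum_{j\le k}Q_\theta(Z_j)$ over $\Gamma$ up to $\alpha$. Put $\Gamma_i=\Gamma(Z_i,g(Z_i))$. Comparing $\hat\theta$ with the elements of $\Gamma_i$ gives
$$Q_{\hat\theta}(Z_i)+\Sigma_i(\Gamma)\le\sum_{j\le k}Q_{\hat\theta}(Z_j)\le g(Z_i)+\Sigma_i(\Gamma_i)+\alpha .$$
Since $\Sigma_i(\Gamma_i)\ge\Sigma_i(\Gamma)$, it follows that
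$$\big(Q_{\hat\theta}(Z_i)-g(Z_i)\big)^+\le\Sigma_i(\Gamma_i)-\Sigma_i(\Gamma)+\alpha .$$
The same $\hat\theta$ serves for all $i$. Averaging over $i$ and letting $\alpha\to0$, we obtain
$$\inf_\theta L_k\big((Q_\theta-g)^+\big)\le\frac1k\sum_{i=1}^k\big(\Sigma_i(\Gamma_i)-\Sigma_i(\Gamma)\big).$$
Given $Z_i=z$, the $i$-th term has expectation $\Delta_\Gamma(z,g(z))$. ∎

**Lemma 4.2.** *Let $\eta>0$, $\theta\in\Theta$, $z_1,\dots,z_n\in S$ and $v_i\ge Q_\theta(z_i)$. Start from $\Gamma=\Theta$. As long as some index $i$ satisfies $\Delta_\Gamma(z_i,v_i)>\eta$, select one such index and replace $\Gamma$ by $\Gamma(z_i,v_i)$.*

*Whatever the choices, $\Gamma$ stays non-empty, no index is selected twice, and there are at most $kR^*/\eta$ selections.*

*Proof.* The parameter $\theta$ satisfies every constraint, so it remains in $\Gamma$. Once $i$ has been selected, $\Delta_\Gamma(z_i,v_i)=0$ at all later steps. Each selection raises $\Phi(\Gamma)$ by more than $\eta$, and $\Phi(\Gamma)$ remains in $[0,kR^*]$. ∎

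We shall also use the bound $\sum_{j\le m}\binom nj\le(en/m)^m$, which is valid for real $0<m\le n$.

### 4.2. Proof of Theorem 2.2

If $R^*=0$, then $g=0$ is admissible in (2.3) and there is nothing to prove. Otherwise put $\eta=kR^*/m$ and $s=rm/n$. For non-empty $\Gamma$, define
$$g_\Gamma(z)=\inf\{t\in\{0,s,2s,\dots\}:\ \Delta_\Gamma(z,t)\le\eta\}.$$
Since $\Delta_\Gamma(z,\infty)=0$, we always have $\Delta_\Gamma(z,g_\Gamma(z))\le\eta$. Lemma 4.1 therefore gives $D_k(g_\Gamma)\le\eta$.

**Step 1 (selection).** Suppose that $\hat R_n<r$, and choose $\theta$ with $L_n(Q_\theta)<r$. Put $v_i=s\lceil Q_\theta(Z_i)/s\rceil$, so that $\sum_iv_i<(n+m)r$. Lemma 4.2 produces a set $J$ of at most $m$ indices such that
$$\Gamma=\{\theta':\ Q_{\theta'}(Z_i)\le v_i\text{ for all }i\in J\}$$
is non-empty and $g_\Gamma(Z_i)\le v_i$ for every $i\le n$. Hence
$$\Gamma\ne\emptyset\qquad\text{and}\qquad\sum_{i\notin J}g_\Gamma(Z_i)<(n+m)r.\tag{4.1}$$

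**Step 2 (one observable).** Now fix $J$ and the values $(v_i)_{i\in J}$, and condition on $(Z_i)_{i\in J}$. If $\Gamma\neq\emptyset$, then $g_\Gamma$ is a fixed observable of defect at most $\eta$. The sum in (4.1) has at least $n-m$ i.i.d. non-negative terms. So the probability of (4.1) is at most the supremum in (2.3).

**Step 3 (counting).** Let $u=n/m\ge2$. There are at most $(eu)^m$ sets $J$. For each of them, the numbers $v_i/s$ with $i\in J$ are non-negative integers of sum at most $B=\lfloor mu(u+1)\rfloor$. The number of possibilities is at most
$$\binom{B+m}{m}\le\big(e(u^2+u+1)\big)^m\le(eu)^{2m}.$$
A union bound completes the proof. ∎

### 4.3. Proof of Theorem 2.4

We apply Lemma 4.2 at dyadic thresholds and chain the resulting observables.

Put $\rho=R_{k,K}\le1$, $a=n/(Kk)$ and $\ell=\log a$. If $\ell<4$, then $\beta>1$ and (2.4) is trivial. So assume $\ell\ge4$. Let $T=\lceil\frac12\log_2a\rceil$ and $N=2^T$. Then $T\le\ell$ and $\sqrt a\le N<2\sqrt a$.

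For non-empty $\Gamma$, define
$$h_\Gamma(z)=\min_{t\in\{0,1/N,\dots,1\}}\{t+K\Delta_\Gamma(z,t)\}.$$
Taking $t=1$ shows that $0\le h_\Gamma\le1$. If $g(z)$ denotes the smallest minimizing $t$, Lemma 4.1 gives
$$\mu(h_\Gamma)\ge\mu(g)+KD_k(g)\ge\rho .\tag{4.2}$$

**Step 1 (the chain).** Given the sample and $\theta\in\Theta$, put $v_i=\lceil NQ_\theta(Z_i)\rceil/N$ and $\bar v=\frac1n\sum_iv_i$. Run the procedure of Lemma 4.2 in stages $j=1,\dots,T$. Stage $j$ uses the threshold $2^{-j}/K$ and starts where the previous stage stopped. Let $\Gamma_j$ be the set obtained at its end.

All earlier selections are also allowed at the threshold of stage $j$. Hence the total number of indices selected up to the end of stage $j$ is at most $m_j:=Kk2^j\le n$. Moreover, $h_{\Gamma_j}(Z_i)\le v_i+2^{-j}$ for all $i$.

Define
$$F_0=0,\qquad F_j=\max\{F_{j-1},\,h_{\Gamma_j}-2^{-j}\},\qquad f_j=F_j-F_{j-1}\in[0,1].$$
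By the construction and (4.2),
$$L_n(F_j)\le\bar v,\qquad\mu(F_j)\ge\rho-2^{-j}\qquad(0\le j\le T).\tag{4.3}$$

**Step 2 (deviations of the increments).** Call a *record* of level $j$ the following data: the set $J$ of indices selected up to stage $j$, their values $v_i$, and the stage at which each was selected. The function $f_j$ is determined by the record and by $(Z_i)_{i\in J}$. Since $T(N+1)\le N^2\le4a$, the number of records of level $j$ is at most
$$\Big(\frac{en}{m_j}\,T(N+1)\Big)^{m_j}\le(2ea^2)^{m_j}\le a^{3m_j}.$$

Let $W$ be a sum of independent $[0,1]$-valued variables. By Chernoff's bound [4], with probability at least $1-e^{-x}$ we have $\mathbb EW\le W+\sqrt{2x\,\mathbb EW}$, and hence
$$\mathbb EW\le W+\sqrt{2xW}+2x .$$
For each fixed record, apply this conditionally on $(Z_i)_{i\in J}$, with $W=\sum_{i\notin J}f_j(Z_i)$ and $x=4m_j\ell$. Records that lead to an empty $\Gamma_j$ are ignored. Note that $W\le nL_n(f_j)$ and $n\mu(f_j)\le\mathbb EW+m_j$.

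We obtain an event of probability at least $1-\sum_ja^{-m_j}\ge1-1/a$ on which, for all $\theta$ and all $j$,
$$\mu(f_j)-L_n(f_j)\le\sqrt{\frac{8\ell\,2^jL_n(f_j)}{a}}+\frac{9\ell\,2^j}{a}.\tag{4.4}$$

**Step 3 (induction).** Work on this event. Put
$$\gamma_j=\mu(F_j)-L_n(F_j),\qquad\gamma=\sum_{j=1}^T\Big(4\sqrt{\frac\ell a}+\frac{9\ell\,2^j}{a}\Big)\le\frac{4\ell^{3/2}+36\ell}{\sqrt a}.$$
We claim that $\rho\le\bar v+\gamma+1/N$. To prove this we may assume $\rho-\bar v>\gamma$.

If $\gamma_{j-1}\le\gamma$, then (4.3) yields
$$L_n(f_j)\le\bar v-L_n(F_{j-1})\le\bar v-\rho+2^{1-j}+\gamma_{j-1}\le2^{1-j}.$$
By (4.4), $\gamma_j-\gamma_{j-1}$ is then at most the $j$-th term of the sum defining $\gamma$. Since $\gamma_0=0$, induction shows that each $\gamma_j$ is at most the $j$-th partial sum. In particular $\gamma_T\le\gamma$. The claim now follows from (4.3) with $j=T$.

**Step 4 (conclusion).** We have $\bar v\le L_n(Q_\theta)+1/N$, and $\theta$ was arbitrary. Thus $\hat R_n\ge\rho-\gamma-2/N$ with probability at least $1-1/a$. As $\hat R_n\ge0$ and $\rho\le1$,
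$$\rho-\mathbb E\hat R_n\le\frac{4\ell^{3/2}+36\ell+3}{\sqrt a}\le\frac{23\,\ell^{3/2}}{\sqrt a}.$$
This proves (2.4). The estimate of $p_+$ follows from the bounded differences inequality $\mathbb P(\hat R_n<\mathbb E\hat R_n-t)\le e^{-2nt^2}$ [4]. ∎

## 5. Proof of Theorem 3.1

### 5.1. Compactness

Observables of small defect may oscillate and have no convergent subsequence. As in the theory of Young measures, we take weak limits of their level sets, and we then keep the lowest level present at each point.

**Lemma 5.1.** *Let $k_j\to\infty$ be integers, and let $g_j$ be observables such that*
$$\delta_j:=\mathbb E\inf_\theta L_{k_j}\big((Q_\theta\wedge k_j-g_j)^+\big)\to0 .$$
*Then there is $g\in\overline{\mathcal H}$ such that, along a subsequence,*
$$\limsup_j\mu(g_j\le t)\le\mu(g\le t)\quad\text{for all }t\ge0.\tag{5.1}$$
*Along this subsequence, $\mu(g)\le\liminf_j\mu(g_j)$, and $\mu(e^{-\lambda g})\ge\limsup_j\mu(e^{-\lambda g_j})$ for all $\lambda>0$.*

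*Proof.* By a diagonal argument, we may assume that for each rational $t\ge0$, the indicator $\mathbf 1_{\{g_j\le t\}}$ converges weakly in $L^2(\mu)$ to some $u_t:S\to[0,1]$. Define
$$g(z)=\inf\{t\in\mathbb Q_{\ge0}:\ u_t(z)>0\}.$$
For rational $t'>t$,
$$\limsup_j\mu(g_j\le t)\le\mu(u_{t'})\le\mu(g\le t').$$
Letting $t'\downarrow t$ gives (5.1). The last two assertions follow by integrating in $t$ and applying Fatou's lemma.

It remains to prove that $g\in\overline{\mathcal H}$. Fix $k$ and rationals $t_1,\dots,t_k\ge0$, and put
$$\varphi(z_1,\dots,z_k)=1\wedge\inf_\theta\sum_{i=1}^k\big(Q_\theta(z_i)-t_i\big)^+ .$$
Let $j$ be so large that $k_j\ge k$ and $k_j\ge1+\max_it_i$. Then
$$\varphi(z_1,\dots,z_k)\prod_i\mathbf 1_{\{g_j(z_i)\le t_i\}}\le\inf_\theta\sum_{i=1}^k\big(Q_\theta(z_i)\wedge k_j-g_j(z_i)\big)^+ .$$
Indeed, when the product equals $1$, any term on the right in which the truncation is active is already at least $1$. The defect increases with the number of points, so the right side has integral at most $k\delta_j$.

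Tensor products of bounded weakly convergent sequences converge weakly in $L^2(\mu^{\otimes k})$. Therefore
$$\int\varphi(z_1,\dots,z_k)\prod_iu_{t_i}(z_i)\,d\mu^{\otimes k}=0 .$$
So for almost every $(z_1,\dots,z_k)$, simultaneously for all rational $t_1,\dots,t_k$, we have $\varphi=0$ whenever every $u_{t_i}(z_i)$ is positive.

If all the $g(z_i)$ are finite, such $t_i$ can be chosen arbitrarily close to $g(z_i)$. Hence $\inf_\theta\sum_i(Q_\theta(z_i)-g(z_i))^+=0$. Coordinates with $g(z_i)=\infty$ contribute nothing to this sum, so the general case follows by applying the same argument to the sub-tuples. Thus $D_k(g)=0$. ∎

### 5.2. Proof of the theorem

**Step 1 (lower tail).** The case $r<0$ is trivial, so let $r\ge0$. By (2.2) and (3.1),
$$\liminf_n\frac1n\log\mathbb P(\hat R_n\le r)\ge-I_+(r).$$

For the converse, take $n\ge4$, $k=\lfloor n^{1/5}\rfloor$ and $m=\lfloor\sqrt n\rfloor$. Apply Theorem 2.2 at the level $r+1/n$ to the truncated class $\{Q_\theta\wedge k\}$. Its risks are at most $k$, and its minimal empirical risk is at most $\hat R_n$.

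Choose $g_n$ achieving at least half of the supremum in (2.3). Its defect for the truncated class is at most $k^2/m$, which tends to $0$. By Markov's inequality, for every $\lambda>0$,
$$\mathbb P(\hat R_n\le r)\le2\Big(\frac{en}m\Big)^{3m}e^{\lambda(n+m)(r+1/n)}\,\mu(e^{-\lambda g_n})^{n-m}.$$
Pass to a subsequence realizing the upper limit of $\frac1n\log\mathbb P(\hat R_n\le r)$, and then apply Lemma 5.1. We obtain one $g\in\overline{\mathcal H}$ such that, for all $\lambda>0$,
$$\limsup_n\frac1n\log\mathbb P(\hat R_n\le r)\le\lambda r+\log\mu(e^{-\lambda g}).$$
The upper limit is thus at most $-I_g(r)\le-I_+(r)$. Together with the lower bound, this proves part (1), including $I_g(r)=I_+(r)$.

**Step 2 (limit).** Lemma 5.1, applied to a minimizing sequence in $\overline{\mathcal H}$, shows that $\overline R$ is attained. By (2.2) and the strong law of large numbers, $\limsup_n\hat R_n\le\overline R$ a.s.

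Let $r<\overline R$, and let $g$ attain $I_+(r)$. Since $\mu(g)>r$, we have $\mu(g\wedge b)>r$ for some finite $b$. Hence $I_+(r)=I_g(r)\ge I_{g\wedge b}(r)>0$. By part (1) and the Borel–Cantelli lemma, $\liminf_n\hat R_n\ge r$ a.s. This proves part (2).

**Step 3 (upper tail).** The upper bound follows Csiszár's argument for convex events [8]. Suppose that $A_n=\{\hat R_n>r\}$ has positive probability, and let $\nu$ be the common law of $Z_1,\dots,Z_n$ given $A_n$. Superadditivity of the entropy relative to a product measure gives
$$nH(\nu|\mu)\le-\log\mathbb P(A_n).$$
By (2.2), for every $g\in\overline{\mathcal H}$,
$$\nu(g)=\mathbb E[L_n(g)\mid A_n]\ge\mathbb E[\hat R_n\mid A_n].$$
The last quantity exceeds $r$ and does not depend on $g$. So $H(\nu|\mu)\ge I_-(r)$, and $\mathbb P(A_n)\le e^{-nI_-(r)}$.

Conversely, let $\nu$ satisfy $H(\nu|\mu)<\infty$ and $\inf_{g\in\overline{\mathcal H}}\nu(g)>r$. By part (2) for the law $\nu$, we have $\hat R_n\to\nu(g')$ a.s. under $\nu$, for some $g'$ in the hull relative to $\nu$.

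Redefine $g'$ to be $+\infty$ on $\{d\nu/d\mu=0\}$. On the complement of this set, $\mu$ and $\nu$ have the same null sets, so now $g'\in\overline{\mathcal H}$. Therefore $\nu(g')>r$, and $\nu^{\otimes n}(A_n)\to1$. The entropy inequality
$$\nu^{\otimes n}(A_n)\,\log\frac1{\mu^{\otimes n}(A_n)}\le nH(\nu|\mu)+\log2$$
then gives $\liminf_n\frac1n\log\mathbb P(A_n)\ge-H(\nu|\mu)$. This proves part (3).

**Step 4 (Laplace transform).** Let $\Lambda$ be the right side in part (4). The lower bound follows from (2.2). For $h>0$ and an integer $M\ge1$,
$$\mathbb Ee^{-\lambda n\hat R_n}\le e^{-\lambda nMh}+\sum_{j=1}^Me^{-\lambda n(j-1)h}\,\mathbb P(\hat R_n\le jh).$$
By definition, $-I_+(jh)\le\lambda jh+\Lambda$. So part (1) gives
$$\limsup_n\frac1n\log\mathbb Ee^{-\lambda n\hat R_n}\le\max\{-\lambda Mh,\ \Lambda+\lambda h\}.$$
Let $M\to\infty$ and then $h\to0$. ∎

## 6. Appendix

*Proof of Proposition 2.5.* Let $d=\lfloor Kk/11\rfloor$, so that $d\ge k$ and $d\ge Kk/22$. Let $\mu$ be uniform on $\{1,\dots,d\}\times\{0,1\}$. Take $\Theta=\{0,1\}^d$ and $Q_\theta(x,y)=\mathbf 1_{\{\theta_x\ne y\}}$.

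**Step 1.** We show that $R_{k,K}\ge1/2$. For an observable $g$, put $w_x=(1-g(x,0)-g(x,1))^+$. Then
$$\mu(g)\ge\frac12-\frac1{2d}\sum_xw_x .$$
If both $(x,0)$ and $(x,1)$ occur among $Z_1,\dots,Z_k$, every $\theta$ errs on one of them. That point contributes at least $w_x$ to $\sum_i(Q_\theta(Z_i)-g(Z_i))^+$. Since $2\le k\le d$, both points occur with probability at least
$$\frac{k(k-1)}{4d^2}\Big(1-\frac1d\Big)^{k-2}\ge\frac{k^2}{8ed^2}.$$
As $Kk\ge11d$ and $8e<22$, we get
$$KD_k(g)\ge\frac{Kk}{8ed^2}\sum_xw_x\ge\frac1{2d}\sum_xw_x .$$
Hence $\mu(g)+KD_k(g)\ge1/2$.

**Step 2.** Let $W_x$ be the number of occurrences of $(x,1)$ minus that of $(x,0)$ among $Z_1,\dots,Z_n$. Then
$$\hat R_n=\frac12-\frac1{2n}\sum_x|W_x| .$$
With $\tau=n/d\ge1$, we have $\mathbb EW_x^2=\tau$ and $\mathbb EW_x^4\le\tau+3\tau^2\le4\tau^2$. Hölder's inequality gives
$$\mathbb E|W_x|\ge\frac{(\mathbb EW_x^2)^{3/2}}{(\mathbb EW_x^4)^{1/2}}\ge\frac{\sqrt\tau}2 .$$
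Consequently
$$R_{k,K}-\mathbb E\hat R_n\ge\frac14\sqrt{\frac dn}\ge\frac1{19}\sqrt{\frac{Kk}n}.\qquad∎$$
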